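# The Price of Per-Frame Training in Failure Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A failure predictor for a robot is judged on whole rollouts, but it is usually trained on single frames. We determine what this mismatch costs, even with unlimited data and capacity. Suppose that the best possible predictor has error $\varepsilon$. For the standard recipe of thresholding a look-ahead failure probability, with the look-ahead and threshold tuned optimally, we find the exact worst-case error. It is of order $\sqrt\varepsilon$: with balanced classes, an achievable 1% can become 9.7%. The gap can be reduced to a constant factor. If only one frame of each failing rollout is kept, and the predicted odds are summed over time, the error is at most $\frac{e}{e-1}\varepsilon$ for every horizon. This guarantee is stable under imperfect training. Two converses show that it cannot be improved. Every weighted cross-entropy that uses earlier frames of failing rollouts incurs the square root, however its output is post-processed. Moreover, no per-frame loss on the failure time, with any number of outputs, beats $\frac{e}{e-1}$.

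## I. Introduction

If a failure predictor is trained perfectly, is it a good failure predictor? Farid, Snyder, Ren, and Majumdar [1] attach a learned monitor to a black-box control policy and certify its error rates with PAC-Bayes theory. Their errors concern rollouts. A false positive is a successful rollout with an alarm, and a false negative is a failing rollout with no timely alarm. Their training loss concerns frames. Each frame is labeled by whether failure occurs within $k$ steps, a cross-entropy with positive weight $\omega$ is minimized, and the monitor fires when its output exceeds $1/2$.

The certificate bounds the error of the resulting monitor. It does not say whether the same sensors would support a much better one. In ordinary classification, minimizing cross-entropy yields the optimal classifier. A monitor, however, can wait. A risky situation that will resolve in time needs no alarm, while a small risk that persists may need one.

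**Statement of contributions.** We compare per-frame training with the best causal predictor, without assumptions on the dynamics or the horizon.

1. We find the exact worst-case error of the recipe in [1], optimized over $(\omega,k)$ (Theorem 1).
2. We give a *deadline loss* whose minimizer yields predictors within a factor $2$ of optimal without memory, and within $e/(e-1)$ with one running sum. Imperfect training adds a term with no explicit dependence on the horizon (Theorem 2).
3. We show that, up to a reparameterization of the output, this is the only weighted cross-entropy that avoids the square root (Theorem 3).
4. We show that both constants are optimal over all per-frame losses (Theorem 4).

Table I evaluates the bounds. The results are theoretical, and we report no experiments.

*Table I. Error guarantees under perfect training, with equal class weights.*

| Best possible error | 0.1% | 1% | 5% |
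|---|---|---|---|
| Tuned threshold (exact worst case) | 3.1% | 9.7% | 20.6% |
| Deadline loss, no memory | 0.2% | 2% | 10% |
| Deadline loss, running sum | 0.16% | 1.6% | 7.9% |

## II. Related Work

**Failure Prediction.** PAC-Bayes bounds [1], conformal prediction [2], and binomial tests [3] certify the error rates of a given monitor. Recent robot monitors also accumulate scores over time or use time-varying thresholds [4, 5]. These guarantees do not compare the monitor with the optimal one. Our results show that the benefit of accumulation depends on which score is accumulated.

**Optimal Alarms and Surrogate Losses.** Likelihood-ratio thresholds are optimal when each time step is scored separately [6], and cross-entropy is consistent for classification [7]. When only the first alarm counts, the problem is one of optimal stopping. Thresholds are known to be suboptimal there, which has motivated learned triggers [8, 9]. Other work reshapes the frame labels as a function of the time to the event [10]. We are not aware of an earlier sharp bound on the suboptimality of per-frame training, or of a characterization of the labels that keep it within a constant factor.

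**Online Algorithms and Prophet Inequalities.** The random threshold in Theorem 2 is the ski-rental strategy of Karlin et al. [11]. The closest theoretical work is by Ma and Tzamos [12], who obtain the ratios $2$ and $e/(e-1)$ for buying information when the stopping cost is a supermartingale. What we add is that failure prediction becomes ski rental under the law of *successful* rollouts, with rents that one logistic regression learns. Our lower bounds also hold for rules that know the instance and the full conditional law of the failure time. The curve in Theorem 1 appears, for a different comparison, in the prophet inequality of Hill and Kertz [13]. Our running sum resembles the Shiryaev–Roberts statistic [14], and our factor $2$ is a sequential analogue of the Cover–Hart bound [15].

## III. Problem Formulation

### A. Notation

Observations lie in a finite set of arbitrary size. A *history* $h$ is a nonempty sequence of observations, $|h|$ is its length, and $h_t$ is the history of a rollout at step $t$. Logarithms are natural, $x_+=\max(x,0)$, and $\rho=e/(e-1)$.

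### B. Problem Setting

**Rollouts.** A successful rollout has $T$ steps. A failing rollout has a *deadline* $D\in\{1,\dots,T\}$, the last step at which an alarm is useful. In [1], $D=T_{\rm fail}-1$. A braking time simply moves the deadline earlier. We cut failing rollouts at $D$, since later frames affect neither kind of error. An *instance* consists of a horizon and the laws $P_0$ and $P_1$ of successful and failing rollouts.

**Failure Predictor.** A predictor is a possibly randomized stopping time $\tau\in\{1,\dots,T,\infty\}$, the time of its first alarm. Fix a class weight $\lambda\in(0,1)$ and put $p=1-\lambda$. The class-conditional error is
$$C(\tau)=\mathrm{FP}(\tau)+\mathrm{FN}(\tau),\qquad \mathrm{FP}=\lambda P_0(\tau\le T),\quad \mathrm{FN}=p\,P_1(\tau>D).$$
If $p_0,p_1>0$ are the true frequencies of success and failure, then $\lambda=p_0$ gives the misclassification error. Let $C^*=\min_\tau C(\tau)$.

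We use *mass* to mean probability weighted by $\lambda$ for successes and by $p$ for failures. For $j\ge0$, define
$$m_\infty(h)=\lambda P_0(h\text{ is a prefix}),\qquad m_j(h)=p\,P_1(h\text{ is a prefix},\ D=|h|+j).$$
We abbreviate $n=m_\infty$, $m=m_0$, and $f=\sum_{j<\infty}m_j$, and we ignore histories of zero mass. The *forecast* at $h$ is the vector $(m_j(h))_{j\le\infty}$ normalized to sum to one. It carries the same information as the conditional law of the outcome and its deadline.

**Per-Frame Training.** A *weighted cross-entropy* assigns a weight vector $w_j=(w_j^+,w_j^-)\in[0,\infty)^2$ to frames $j$ steps before a deadline, and $w_\infty$ to frames of successes. The population loss of an output $\hat y(h)\in[0,1]$ is
$$\mathcal L(\hat y)=-\sum_h\big[V^+(h)\log\hat y(h)+V^-(h)\log(1-\hat y(h))\big],\qquad V(h)=\sum_{j\le\infty}m_j(h)\,w_j .$$
This includes class weights, smoothed labels, and discounted labels. The *ideal output* is the minimizer $V^+/(V^++V^-)$, which we set to $1/2$ where $V=0$.

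Up to scale, the loss of [1] has $w_j=(\omega,0)$ for $j<k$, $w_j=(0,1)$ for $k\le j<\infty$, and $w_\infty=(0,c)$. The constant $c=p_0p/(p_1\lambda)$ converts masses to true frequencies. Let $\tau_{\omega,k}$ be the first time at which its ideal output exceeds $1/2$.

**Goal.** We seek the best error that per-frame training can guarantee in terms of $C^*$.

Three observations apply to all of our lower bounds.

- By conditioning on the random seed, it suffices to treat deterministic rules.
- If a construction uses less than the available masses $\lambda$ and $p$, we complete it with rollouts whose first observation reveals the outcome. These add nothing to $C^*$.
- Each observation can be made to encode its history, so the lower bounds also apply to networks that see a single frame.

## IV. Per-Frame Training with Guaranteed Near-Optimality

### A. Motivating Example

Let $T=2$, and suppose that the second observation reveals the outcome. Table II lists equally likely rollouts by their first observation. We add $2N^2$ evidently safe rollouts to balance the classes, and take $\lambda=1/2$.

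*Table II. Rollout counts in the example.*

| First observation | Success | Failure, $D=1$ | Failure, $D=2$ |
|---|---|---|---|
| 1 | $N$ | $0$ | $N^2$ |
| 2 | $1$ | $N$ | $0$ |
| 3 | $0$ | $N$ | $N^2$ |
| 4 | $N$ | $1$ | $0$ |

Alarming on observations 2 and 3, and otherwise waiting for the outcome, makes two mistakes. For $k\ge2$, observations 1 and 2 have the same ideal output. For $k=1$, observations 3 and 4 do. Treating either pair alike costs at least $N$ mistakes. An error of order $N^{-2}$ has thus become an error of order $N^{-1}$.

Note that the ratio of the middle column of counts to the success column separates both pairs. This ratio is the basis of Sec. IV-C.

### B. Exact Bound for Thresholding

Let $g(z)=z+(1-z)\log(1-z)$. This is an increasing bijection of $[0,1]$ with $g(z)\ge z^2/2$. For $0<\varepsilon\le\min(\lambda,p)$, define
$$\Psi(\varepsilon)=\min\{\lambda,\ p\,g^{-1}(\varepsilon/p)\}.$$
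Then $\Psi(\varepsilon)\le\sqrt{2p\varepsilon}$, and the ratio of the two tends to one as $\varepsilon\to0$.

**Theorem 1 (Square-Root Law).** *Over all instances, of any horizon, with $C^*\le\varepsilon$,*
$$\sup\ \min_{\omega>0,\ k\ge1}C(\tau_{\omega,k})=\Psi(\varepsilon).$$
*The same identity holds if the minimum is instead taken over all predictors that observe only the current and past probabilities of eventual failure.*

*Proof.* We prove the upper bound here and give matching instances in Appendix A. For $k\ge T$, the rule $\tau_{\omega,k}$ is
$$\tau_u=\min\{t: n(h_t)/f(h_t)<u\},\qquad u=\omega/c .$$
It belongs to both classes in the statement. For a failing rollout, let $U=\min_{t\le D}n(h_t)/f(h_t)$. Then $\tau_u$ misses that rollout exactly when $U\ge u$.

Consider a deterministic optimal predictor. If it first alarms at $h$, it incurs false-positive mass $n(h)$. The failing rollouts through $h$ have total mass $f(h)$, and each has $U\le n(h)/f(h)$. The predictor therefore pays at least $U$ per unit mass of failures that it catches. It pays $1$ per unit mass of failures that it misses. Hence
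$$C^*\ \ge\ p\,\mathbb E_1\min(U,1)=\int_0^1\mathrm{FN}(\tau_u)\,du. \tag{1}$$

Summing $n(h)<u f(h)$ over the first-alarm histories of $\tau_u$ gives $\mathrm{FP}(\tau_u)\le u\,(p-\mathrm{FN}(\tau_u))$. Thus
$$C(\tau_u)\le up+(1-u)\,\mathrm{FN}(\tau_u). \tag{2}$$
Write $\min_uC(\tau_u)=pz$. Taking $u=1$ in (2) shows that $z\le1$. For $u<z$, (2) gives $\mathrm{FN}(\tau_u)\ge p(z-u)/(1-u)$. By (1),
$$C^*\ge p\int_0^z\frac{z-u}{1-u}\,du=p\,g(z).$$
Finally, for large $u$ the rule catches every failure at the first step, so $pz\le\lambda$. ∎

**Remark.** The second statement covers time-varying thresholds, smoothing, consecutive-frame rules, and running sums of the failure probability. None of them improves the worst case of a plain threshold.

### C. Constant-Factor Bound from the Deadline Loss

The *deadline loss* labels the deadline frame of each failure as positive and every frame of each success as negative. It discards all other frames:
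$$\mathcal L_{\rm dl}(\hat y)=-p\,\mathbb E_1\log\hat y(h_D)-\lambda\,\mathbb E_0\sum_{t=1}^T\log(1-\hat y(h_t)). \tag{3}$$
Write $a=\hat y/(1-\hat y)\in[0,\infty]$ for the predicted odds. The ideal odds are $m/n$. We consider two predictors.

- **The coin rule** $\tau_{\rm coin}$ alarms at each step independently with probability $\hat y(h_t)$.
- **The sum rule** $\tau_{\rm sum}$ draws $Z$ once, with density $e^z/(e-1)$ on $(0,1)$. It alarms as soon as $a(h_1)+\dots+a(h_t)\ge Z$.

**Theorem 2 (Horizon-Free Near-Optimality).** *For any instance and any output $\hat y$, let $\Delta=\mathcal L_{\rm dl}(\hat y)-\min\mathcal L_{\rm dl}$, where the minimum is over all functions of the history. Then*
$$\sqrt{C(\tau_{\rm sum})}\le\sqrt{\rho\,C^*}+3.2\sqrt\Delta,\qquad \sqrt{C(\tau_{\rm coin})}\le\sqrt{2C^*}+3\sqrt\Delta .$$

*Proof.* **Step 1: the excess loss.** For Bernoulli parameters $x,y$, let $H=\sqrt{xy}+\sqrt{(1-x)(1-y)}$. Jensen's inequality gives
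$$\mathrm{kl}(x\|y)\ge-2\log H\ge1-H^2=\big(\sqrt{x(1-y)}-\sqrt{(1-x)y}\big)^2 .$$
We have $\Delta=\sum_h(m+n)\,\mathrm{kl}\big(\frac m{m+n}\,\|\,\hat y\big)$, where terms with $m+n=0$ vanish. Therefore
$$\sum_h d(h)\le\Delta,\qquad d=\big(\sqrt{m(1-\hat y)}-\sqrt{n\hat y}\big)^2. \tag{4}$$
Put $b=\min(a,1)$. If $\hat y\le1/2$, then
$$(\sqrt{nb}-\sqrt m)^2=d/(1-\hat y)\le2d. \tag{5}$$
If $\hat y>1/2$, then $b=1$ and
$$(\sqrt{nb}-\sqrt m)_+^2\le\big(\sqrt n-\sqrt{m(1-\hat y)/\hat y}\big)^2=d/\hat y\le2d. \tag{6}$$

**Step 2: moving the error onto successful rollouts.** For any predictor, let $s(h)$ be the probability that it has not alarmed up to and including $h$. Then $C=\mathrm{FP}+\sum_h s\,m$. Replacing $m$ by $nb$ defines
$$\tilde C(\tau)=\mathrm{FP}(\tau)+\sum_h s\,n\,b=\lambda\,\mathbb E_0\Big[\mathbf 1\{\tau\le T\}+\sum_{t\le T,\ t<\tau}b(h_t)\Big]. \tag{7}$$
This is a ski-rental cost: waiting costs $b(h_t)$, and alarming costs $1$. With $X=\sum_{t\le T}b(h_t)$, the bracket is always at least $\min(1,X)$. Hence every predictor satisfies
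$$\tilde C(\tau)\ge B:=\lambda\,\mathbb E_0\min(1,X).$$

The numbers $\sqrt C$ and $\sqrt{\tilde C}$ are the Euclidean norms of the vectors $(\sqrt{\mathrm{FP}},(\sqrt{sm})_h)$ and $(\sqrt{\mathrm{FP}},(\sqrt{snb})_h)$. Apply the triangle inequality and (4)–(6) to an optimal predictor. This gives
$$\sqrt B\le\sqrt{C^*}+\sqrt{2\Delta}. \tag{8}$$

**Step 3: the sum rule.** Since $Z<1$, summing $b$ in place of $a$ gives the same rule. The bracket in (7) is at most $1+Z$ if $Z\le X$, and equals $X$ otherwise. Let $x=\min(1,X)$. As in [11], the average of the bracket over $Z$ is at most
$$\frac1{e-1}\Big[\int_0^x(1+z)e^z\,dz+x(e-e^x)\Big]=\rho x .$$
So $\tilde C(\tau_{\rm sum})\le\rho B$. This rule has $s(h)=0$ whenever $\hat y(h)\ge1/2$, so (5) applies to every term that contributes. By the triangle inequality and (8),
$$\sqrt{C(\tau_{\rm sum})}\le\sqrt{\rho B}+\sqrt{2\Delta}\le\sqrt{\rho C^*}+\sqrt2\,(1+\sqrt\rho)\sqrt\Delta .$$
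The last constant is less than $3.2$.

**Step 4: the coin rule.** Let $s^-(h)$ be the probability of no alarm strictly before $h$. Then
$$\mathrm{FP}=\sum_hs^-n\hat y,\qquad \mathrm{FN}=\sum_hs^-m(1-\hat y).$$
By (4), $\sqrt{\mathrm{FN}}\le\sqrt{\mathrm{FP}}+\sqrt\Delta$. Since $\hat y\le b$, a union bound over steps gives $\mathrm{FP}\le B$. Thus $\sqrt{C(\tau_{\rm coin})}\le\sqrt{2B}+\sqrt\Delta$, and (8) finishes the proof. ∎

**Remark.** Although (3) sums over frames, its scale is not linear in $T$. The constant output $1/(T+1)$ already has loss at most $1+\log(T+1)$. The excess $\Delta$ accounts for limited data, limited capacity, and the use of a finite window of frames.

One ideal output also serves the whole trade-off between false positives and false negatives.

**Corollary 1 (Both Error Rates).** *Let $\hat y$ minimize (3). For $z>0$, let $\sigma_z$ alarm when the running sum of odds reaches $z$. If some predictor has false-positive rate $\alpha$ and false-negative rate $\beta$, then a mixture of at most two rules $\sigma_z$ has rates at most $\rho\alpha$ and $\rho\beta$.*

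*Proof.* Changing $\lambda$ multiplies the ideal odds by a constant, so it leaves the family $\{\sigma_z\}$ unchanged. By Theorem 2 and averaging over $Z$, for every $\lambda'\in(0,1)$ some $\sigma_z$ has $\lambda'$-weighted error at most $\rho(\lambda'\alpha+(1-\lambda')\beta)$. The family has finitely many pairs of rates, so this extends to $\lambda'\in\{0,1\}$.

By the separating hyperplane theorem, $(\rho\alpha,\rho\beta)$ lies in the convex hull of these pairs plus $[0,\infty)^2$. Some boundary point of that hull is therefore no larger in either coordinate. Such a point is a mixture of at most two vertices. ∎

### D. Algorithmic Implementation

The pipeline of [1] needs two changes. In training, mask every frame of a failing rollout except its deadline frame. In deployment, add up the exponentiated logits and compare the sum with a threshold.

The result is still a stopping rule with a rollout-level error, so the PAC-Bayes bound on misclassification error in [1] applies to it. Giving $Z$ the same law under the prior and the posterior adds nothing to the KL term. Earlier frames of failures may still train a separate auxiliary output. Theorem 2 concerns only the output used for alarms.

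## V. Limits of Per-Frame Training

### A. Uniqueness of the Deadline Loss

Discarding the frames that lead up to a failure may seem wasteful. We now show that it is necessary for a single output.

Call a weighted cross-entropy *deadline-type* if $w_j=0$ for all $1\le j<\infty$ and the vectors $w_0,w_\infty$ are linearly independent. A predictor is *output-based* if it observes only the current and past ideal outputs. It may otherwise be tailored to the instance.

**Theorem 3 (Dichotomy).** *Fix $\lambda$ and a weighted cross-entropy.*

*(a) If the loss is deadline-type, then every instance has an output-based predictor with error at most $\rho C^*$.*

*(b) Otherwise there is $c_0>0$ with the following property. For every sufficiently small $\varepsilon$, there is an instance with $C^*\le\varepsilon$ on which every output-based predictor has error at least $c_0\sqrt\varepsilon$.*

*Proof.* In case (a), the ideal output determines the direction of $mw_0+nw_\infty$, and hence $m/n$, wherever $m+n>0$. Values elsewhere do not affect (3). Theorem 2 therefore applies with $\Delta=0$.

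Part (b) is proved in Appendix B. The idea is that failures which become evident in time cost the optimal predictor nothing. If their earlier frames carry weight, they can be used to make harmless and dangerous histories produce the same output. ∎

### B. Optimality of the Constants

One might hope to do better with several outputs, such as a full survival curve. Consider any loss that is a sum over frames, where each term depends only on the time, the output at that frame, and the outcome with its deadline. Such a loss is minimized separately at each history. Its set of minimizers at $h$ depends only on $|h|$ and the forecast at $h$.

Accordingly, call a predictor *forecast-based* if its decision at step $t$ depends only on the forecasts at $h_1,\dots,h_t$ and an independent random seed. Call it *memoryless* if the decision depends only on $t$, the forecast at $h_t$, and the seed. Both kinds may be tailored to the instance. With ideal outputs, the sum rule is forecast-based and the coin rule is memoryless.

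**Theorem 4 (Optimal Constants).**

*(a) Let $0<\varepsilon\le\min(\lambda,p/2)/\rho$. Over instances with $C^*\le\varepsilon$, the supremum of the least error of a forecast-based predictor is exactly $\rho\varepsilon$.*

*(b) Over instances with $C^*>0$, the supremum of the least error of a memoryless predictor, divided by $C^*$, is exactly $2$.*

*Proof.* The upper bounds follow from Theorem 2. The lower bounds are proved in Appendix C. There the robot knows something about when its view will be occluded. This knowledge does not change the law of the failure time, so no forecast reflects it. It does determine whether a failure would be seen in time. ∎

## VI. Conclusion

Thresholding a perfectly learned look-ahead probability has worst-case error $\Psi(C^*)\approx\sqrt{2(1-\lambda)C^*}$. Training on deadline frames and summing the odds reduces this to $\frac e{e-1}C^*$. No other weighted cross-entropy avoids the square root, and no forecast of the failure time gives a smaller constant.

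**Future work.** These are worst-case results, and the size of the gap on real robots remains to be measured. With little data, the discarded frames may help in learning features, so the best use of auxiliary outputs is an open question. Our lower bounds do not cover losses that couple the frames of a rollout, or labels that depend on more than the outcome and its deadline.

## Appendix A. Square-Root Law: Matching Instances

Fix $0<v<\Psi(\varepsilon)$ and put $z=v/p$. Then $z<1$, $v<\lambda$, and $pg(z)<\varepsilon$. Choose a grid $z=u_1>\dots>u_\ell>u_{\ell+1}=0$ and define
$$F_i=\frac{p(1-z)}{1-u_i},\qquad d_i=F_i-F_{i+1}.$$
Note that $F_1=p$ and
$$u_iF_i+(p-F_i)=v\qquad(1\le i\le\ell+1). \tag{9}$$
As the mesh tends to zero,
$$\sum_{i\le\ell} u_id_i\ \to\ p(1-z)\int_0^z\frac{u\,du}{(1-u)^2}=p\,g(z).$$
Fix a grid for which $\sum_iu_id_i<\varepsilon$.

Each rollout follows one of the observation scripts below, where $1\le i\le\ell$.

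| Script | Success mass | Failure mass |
|---|---|---|
| *pass* $i-1$ times, then *stuck* forever | $u_id_i$ | $d_i$ |
| *pass* $i$ times, then *safe* forever | $(u_i-u_{i+1})F_{i+1}$ | $0$ |
| *pass* $\ell$ times, then *doomed* forever | $0$ | $F_{\ell+1}$ |

By telescoping, the scripts with at least $i-1$ passes have failure mass $F_i$ and success mass $u_iF_i$. In particular, the totals are $p$ and $v<\lambda$. At step $i\le\ell$, these scripts split into two *level-$i$ histories*, one ending in *pass* and one in *stuck*. For both, the ratio of the success mass to the failure mass of their scripts is $u_i$.

**Post-processing of the eventual-failure probability.** Let $T=\ell+1$. Give each failing rollout its deadline at the first *stuck* or *doomed* observation. Alarming at that observation has error $\sum_iu_id_i<\varepsilon$.

The two level-$i$ histories have the same current and past probabilities of eventual failure, so a rule based on those probabilities treats them alike. Let $i$ be the first level at which it alarms, with $i=\ell+1$ if there is none. Its false-positive mass is at least $u_iF_i$. It misses at least $\sum_{j<i}d_j=p-F_i$. By (9), its error is at least $v$.

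**All pairs $(\omega,k)$.** Keep the scripts, but now draw the deadline of a failing rollout independently of its script, with
$$G_t:=P_1(D\ge t)=\gamma^{t-1}\quad(t\le T),\qquad G_t=0\quad(t>T).$$
Alarming at the first *stuck* or *doomed* observation has error at most $\sum_iu_id_i+1-\gamma^\ell$. Fix $\gamma<1$ so that this is less than $\varepsilon$. Then let $T$ be large and even.

The two level-$i$ histories now have the same forecast, so every $\tau_{\omega,k}$ treats them alike. On the script that becomes stuck at level $j$, the rule fires at step $t\ge j$ exactly when
$$q_t:=\frac{G_t-G_{t+k}}{G_t+cu_j}>\frac1{1+\omega}.$$
We claim that for large $T$, we have $q_t\le q_j$ for all $j\le\ell$, all $k$, and all $j<t\le T/2$.

If $k\le T/2$, then $q_t=(1-\gamma^k)G_t/(G_t+cu_j)$, which decreases in $t$. If $k>T/2$, then
$$q_t\le\frac{G_{j+1}}{G_{j+1}+cu_j}\le(1-\gamma^{T/2})\frac{G_j}{G_j+cu_j}\le q_j .$$
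The middle inequality holds for large $T$ because $G_{j+1}<G_j$ and $u_j>0$. This proves the claim.

Define the first alarm level $i$ as before. By the claim, a rollout that becomes stuck at a level $j<i$ raises no alarm through step $T/2$. Hence, for all $(\omega,k)$,
$$C(\tau_{\omega,k})\ge u_iF_i+(p-F_i)(1-\gamma^{T/2})\ge v-\gamma^{T/2}.$$
Letting $T\to\infty$ and then $v\uparrow\Psi(\varepsilon)$ completes the proof of Theorem 1. ∎

## Appendix B. Dichotomy Proof

If the loss is not deadline-type, then for some $1\le j<\infty$ one of the following holds:

- (I) $w_\infty=\gamma w_j$ for some $\gamma\ge0$;
- (II) $w_0=\beta w_\infty+\gamma w_j$ for some real $\beta,\gamma$.

To see this, suppose that both fail for every $j$. The failure of (I) gives $w_\infty\ne0$. The failure of (II) shows that $w_\infty$ and $w_j$ do not span the plane, so $w_j$ is a nonnegative multiple of $w_\infty$. The failure of (I) then forces $w_j=0$. Finally, the failure of (II) makes $w_0$ independent of $w_\infty$, so the loss is deadline-type.

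In each case we build a *benign* branch and a *dangerous* branch, with different first observations. Below, $N\ge j$ is a large integer, and $\kappa>0$ is a small constant that does not depend on $N$.

**Case (I).** Let $T=j+1$. Give the two first observations the masses
$$(m_0,m_j,n)=\frac\kappa{N^2}(1,0,N)\ \ \text{(benign)},\qquad (m_0,m_j,n)=\frac\kappa N(1,\gamma N,0)\ \ \text{(dangerous)},$$
with all other masses zero. These fit within $\lambda$ and $p$ when $\kappa$ is small.

Both vectors $V$ are positive multiples of $w_0+Nw_\infty$, so the two ideal outputs agree. Alarming on both costs at least $\kappa/N$, and so does waiting on both. Alarming only on the dangerous branch costs $\kappa/N^2$.

**Case (II).** Let $T=N+j$. Given numbers $\nu\ge0$ and $0\le\mu_0\le\dots\le\mu_{T-1}$, define a branch with its own symbol $x$ as follows.

- Successes have mass $\nu$ and show $x$ at every step.
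- Failures with deadline $D$ have mass $\mu_{D-1}$. For $1\le t\le D$, those that show $x$ for at least $t$ steps have mass $\mu_{D-t}$. Once a failure stops showing $x$, it shows a warning symbol.

This is consistent because $\mu$ is nondecreasing. The history $x^t$ has $n=\nu$ and $m_i=\mu_i$ for $i\le T-t$. At each step, failure mass $\mu_0$ reaches its deadline without a warning.

Put $M=|\gamma|+1$. In both branches, take $\mu_i=M$ for $0<i<j$ and $\mu_i=3M$ for $i>j$. The remaining parameters are
$$(\nu,\mu_0,\mu_j)=(|\beta|+1,\ 0,\ 2M)\ \ \text{(benign)},$$
$$(\nu,\mu_0,\mu_j)=(|\beta|+1-\beta,\ 1,\ 2M-\gamma)\ \ \text{(dangerous)}.$$
Both sequences $\mu$ are nondecreasing. For $t\le N$, the two vectors $V(x^t)$ differ by $w_0-\beta w_\infty-\gamma w_j=0$.

Now scale the benign branch by $\kappa/N$ and the dangerous branch by $\kappa/N^2$. This does not change their ideal outputs. The total failure mass is at most $12M\kappa$, and the total success mass is at most $(3|\beta|+2)\kappa$. Both fit when $\kappa$ is small.

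An output-based rule sees the same first $N$ outputs along the two warning-free paths. If it alarms during these steps, the benign branch costs at least $\kappa/N$. If it does not, the dangerous branch costs at least $N\cdot\kappa/N^2$. In contrast, alarming at once on the dangerous branch, and only at warnings on the benign branch, costs at most $(2|\beta|+1)\kappa/N^2$.

In both cases, $C^*=O(N^{-2})$ and every output-based rule has error at least $\kappa/N$. Taking $N$ of order $\varepsilon^{-1/2}$ proves Theorem 3(b). ∎

## Appendix C. Optimal Constants Proof

**A common construction.** Let $Q$ be a law on observation sequences of length $T$. Each observation includes a bit $\xi_t$, which is $1$ if the view is *occluded* and $0$ if it is *clear*. Fix $r_1,\dots,r_T>0$ and $0<\kappa\le\min(\lambda,\,p/\sum_tr_t)$.

Successes have mass $\kappa$ and law $Q$. Failures with deadline $t$ have mass $\kappa r_t$. Their observations are also drawn from $Q$, except that the last one is replaced by a warning symbol if $\xi_t=0$.

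At a warning-free history $h$ of length $t$,
$$n(h)=\kappa Q(h),\qquad m_0(h)=\kappa r_t\xi_tQ(h),\qquad m_j(h)=\kappa r_{t+j}Q(h)\quad(1\le j\le T-t).$$
The forecast therefore depends only on $(t,\xi_t)$. Moreover,
$$C(\tau)\ge\kappa J(\tau),\qquad J(\tau)=\mathbb E_Q\Big[\mathbf 1\{\tau\le T\}+\sum_{t\le T,\ t<\tau}r_t\xi_t\Big].$$
Equality holds if $\tau$ alarms at warnings and is correct on the rollouts added to complete the masses. Thus $C^*=\kappa\min_\tau J(\tau)$.

**Part (a).** Let $N\ge2$ and $T=N+1$. Take $r_t=1/N$ for $t\le N$ and $r_{N+1}=1$, so that $\sum_tr_t=2$. Put $\gamma=1-1/N$. The view is occluded for exactly the first $K$ steps, where $Q(K\ge t)=\gamma^{t-1}$ for $t\le T$. The first observation reveals $K$.

The predictor that alarms at once if $K=N+1$, and otherwise waits for a warning, has
$$J=\mathbb E\min(K/N,1)=1-\gamma^N .$$

A deterministic forecast-based rule sees only the bits. Suppose that, along the all-occluded sequence, it first alarms at step $t$. Then
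$$J\ge\frac1N\sum_{i=1}^{t-1}\gamma^{i-1}+\gamma^{t-1}=1 .$$
If it never alarms along that sequence, then $J\ge(1-\gamma^N)+\gamma^N=1$.

Take $\kappa=\varepsilon/(1-\gamma^N)$. Since $\gamma^N<1/e$, we have $\kappa\le\rho\varepsilon\le\min(\lambda,p/2)$, as the construction requires. Then $C^*\le\varepsilon$, while every forecast-based predictor has error at least $\kappa$. As $N\to\infty$, $\kappa\to\rho\varepsilon$.

**Part (b).** Let $\ell=N^3+N^2$, $M=N\ell$, $T=M+\ell$, and $r_t=1/N$. Choose any admissible $\kappa$. The first observation reveals one of two types.

- The *short* type has probability $N/(N+1)$. It has exactly one occluded step, uniform on $\{1,\dots,T\}$.
- The *long* type has probability $1/(N+1)$. A start $S$ is uniform on $\{1,\dots,M\}$. Each step in $(S,S+\ell]$ is occluded independently with probability $1/N$, and all other steps are clear.

Alarming at once on the long type, and waiting on the short type, gives $(N+1)J=2$. We show that every memoryless rule has $(N+1)J\ge4-o(1)$ as $N\to\infty$.

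A deterministic memoryless rule is a function of $(t,\xi_t)$. If it alarms on a clear view at some step, then it alarms on the short type with probability at least $1-1/T$, and the claim follows. Otherwise, it alarms at the first occluded step in some set $A\subseteq\{1,\dots,T\}$. Write $|A|/T=x/N$. The short type contributes
$$N\Big[\frac xN+\Big(1-\frac xN\Big)\frac1N\Big]=1+\Big(1-\frac1N\Big)x$$
to $(N+1)J$.

For the long type, let $y_s$ be the probability of no alarm through step $S+s$. We have $\mathbb E|A\cap(S,S+s]|\le s|A|/M$. By Jensen's inequality,
$$y_s=\mathbb E\Big(1-\frac1N\Big)^{|A\cap(S,S+s]|}\ge e^{-c_Nxs/N^2},\qquad c_N=-(N+1)\log\Big(1-\frac1N\Big)\to1 .$$
The expected number of occluded steps up to and including the alarm is $N^{-1}\sum_{s=0}^{\ell-1}y_s$. The alarm step costs $1$ rather than $1/N$. The long type therefore contributes
$$\Big(1-\frac1N\Big)(1-y_\ell)+\frac1{N^2}\sum_{s=0}^{\ell-1}y_s\ \ge\ 1-\frac1N+\int_0^Ne^{-c_Nxu}\,du .$$
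Here we bounded each of the last $N^2$ terms below by $y_\ell$, and compared the first $N^3$ terms with the integral. Adding the two contributions gives
$$(N+1)J\ge2-\frac1N+\Big(1-\frac1N\Big)x+\int_0^Ne^{-c_Nxu}\,du .$$

For $x\le1/4$, the integral is at least $4-o(1)$. For $x\ge1/4$, it is at least $(1-o(1))/x$ uniformly in $x$, and $x+1/x\ge2$. In both cases $(N+1)J\ge4-o(1)$. This completes the proof of Theorem 4. ∎
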